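# On the Semismoothness of Symmetric Matrix Valued Multifunctions

Claude

*Autonomous unpublished manuscript*

A multifunction $f$ of a real variable generates a multifunction $F$ on symmetric matrices. We prove, with no continuity or differentiability assumption, that $F$ is semismooth\*, or semismooth\* of order $\rho\in(0,1]$, at a point of its graph if and only if $f$ has the same property at each joint eigenvalue of that point. In the Frobenius norm the best local constants of $f$ and $F$ coincide for $\rho<1$. For $\rho=1$ we give a sharp bound which does not depend on the size of the matrices. The equivalence extends to set valued spectral operators of Hermitian and rectangular matrices.

*Keywords:* Matrix function, multifunction, joint eigenvalues, regular normals, semismooth\* mappings.

*2020 Mathematics Subject Classification:* 15A16, 15A18, 49J53, 90C30.

## 1. Introduction

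Let $\mathbb S^{p\times p}$ be the space of real symmetric $p\times p$ matrices and let $f:\mathbb R\rightrightarrows\mathbb R$ be a multifunction, possibly with some empty values. It generates the matrix multifunction

$$F(X):=\Big\{\sum_{i=1}^p y_ie_ie_i^\top:\ X=\sum_{i=1}^p x_ie_ie_i^\top,\ \ e_1,\dots,e_p\text{ orthonormal},\ \ y_i\in f(x_i)\Big\}.\tag{1}$$

For single valued $f$ this is the usual matrix function. Suppose that such an $f$ is locally Lipschitz, directionally differentiable near the eigenvalues of $\bar X$, and semismooth (strongly semismooth) at them. Shapiro [14, Theorem 4.4] shows that $F$ is then semismooth (strongly semismooth) at $\bar X$, that is,

$$F(\bar X+H)-F(\bar X)-F'(\bar X+H,H)=o(\|H\|)\quad\big(\text{respectively } O(\|H\|^2)\big).\tag{2}$$

The case $f(x)=|x|$ is due to Sun and Sun [15], and a different treatment of general $f$ was given by Chen, Qi and Tseng [4]. The widest result of this type known to us is that of Ding, Sun, Sun and Toh [6]. It covers orders $0<\rho\le1$ and operators generated by mappings of the whole vector of eigenvalues or singular values, and it does not need directional differentiability. All these results concern single valued, locally Lipschitz mappings. They leave out fractional powers, hard thresholding, projection onto matrices of bounded rank at points with several projections, and subdifferentials of general spectral functions.

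Our aim is to remove both restrictions and to determine how the constants are inherited. For multifunctions the appropriate notion is the semismooth\* property of Gfrerer and Outrata [8], which governs the error of their Newton step [8, Proposition 4.3]. Closed subanalytic sets have this property [10], but that fact does not identify the order. Davis, Drusvyatskiy and Jiang [5, Section 3.4] lift closely related Whitney type conditions from permutation invariant subsets of $\mathbb R^p$ to subsets of $\mathbb S^{p\times p}$. The graph of $F$, which consists of commuting pairs of matrices, is not a set of that form.

For a subset $A$ of a Euclidean space and $z\in A$, the cone $\hat N_A(z)$ of *regular normals* consists of all $w$ such that $\langle w,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in A$. Limits of regular normals at points of $A$ tending to $z$ are the *limiting normals* at $z$.

**Definition 1.1.** For $\bar z\in A$, $\rho\ge0$ and $t>0$ let

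$$\omega_\rho(A,\bar z;t):=\sup\left\{\frac{|\langle w,z-\bar z\rangle|}{\|z-\bar z\|^{1+\rho}}:\ z\in A,\ 0<\|z-\bar z\|<t,\ w\in\hat N_A(z),\ \|w\|\le1\right\},$$

with $\sup\emptyset=0$, and let $\kappa_\rho(A,\bar z):=\lim_{t\downarrow0}\omega_\rho(A,\bar z;t)$. The set $A$ is *semismooth\** at $\bar z$ if $\kappa_0(A,\bar z)=0$. It is *semismooth\* of order* $\rho>0$ if $\kappa_\rho(A,\bar z)<\infty$, and *strongly semismooth\** if this holds for $\rho=1$. A multifunction has one of these properties if its graph does. □

The first of these notions is the one in [8, Proposition 3.2]. Using limiting normals does not change the supremum, and neither does embedding the ambient space in a larger one. The three properties are preserved by invertible linear maps. A $C^2$ manifold is strongly semismooth\*. If $A$ coincides near $\bar z$ with a cone with vertex $\bar z$, then $\pm(z-\bar z)$ are tangent to $A$ at nearby points $z\in A$, so $\omega_\rho(A,\bar z;t)=0$ for small $t$.

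A point of $\operatorname{gph}F$ has *joint eigenvalues* $(x_i,y_i)\in\operatorname{gph}f$, as in (1). Write $\kappa^F_\rho$ for the constant of $\operatorname{gph}F$ at this point, $\kappa^f_\rho$ for the largest constant of $\operatorname{gph}f$ at its joint eigenvalues, and $\delta$ for the least distance between two distinct ones. Our main result, Theorem 4.1, gives for every multifunction $f$

$$\kappa_\rho^F=\kappa_\rho^f\quad(0\le\rho<1),\qquad \kappa_1^f\le\kappa_1^F\le\max\{\kappa_1^f,\,1/\delta\}.\tag{3}$$

The term $1/\delta$ cannot be replaced by $c/\delta$ with a universal $c<1$ (Example 4.4). The theorem of [14] is recovered in Corollary 4.3. Section 2 proves the inheritance, without the explicit constant, for set valued versions of the operators of [6]. In Section 3 we also show that, for sets defined by the eigenvalues of general complex matrices, inheritance is guaranteed exactly at the diagonalizable matrices.

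Matrices carry the inner product $\operatorname{Re}\operatorname{tr}X^*Y$ and the Frobenius norm. Products of Euclidean spaces carry the Euclidean product norm. We write $\operatorname{Diag}(z)$ for the diagonal matrix with entries $z_1,\dots,z_p$.

## 2. Invariant sets

Let $K$ be a closed group of orthogonal transformations of a Euclidean space $\mathbb E$, with Lie algebra $\mathfrak k$. Let $\bar z\in A\subset\mathbb E$. We compare $A$ with the invariant set $KA$.

Every point of $KA$ can be moved into $A$ by an element of $K$, which also moves $\bar z$ along its orbit. Hence

$$\omega_\rho(KA,\bar z;t)=\sup\frac{|\langle w,z-y\rangle|}{\|z-y\|^{1+\rho}},\tag{4}$$

where $z\in A$, $y\in K\bar z$, $0<\|z-y\|<t$, $w\in\hat N_{KA}(z)$ and $\|w\|\le1$. Since $KA$ contains $A$ and the curves $\tau\mapsto e^{\tau\xi}z$, $\xi\in\mathfrak k$, such a normal satisfies

$$w\in\hat N_A(z)\qquad\text{and}\qquad\langle w,\xi z\rangle=0\quad\text{for all }\xi\in\mathfrak k.\tag{5}$$

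Orthogonality to the orbit is used in the same way by Lewis [11] and by Burke and Overton [3]. The hypothesis of the next proposition plays the role of inner calmness in the qualitative calculus of Benko and Mehlitz [1].

**Proposition 2.1.** *Let $B\subset A\cap K\bar z$ be finite and nonempty, let $L\ge1$, and suppose that*

$$\operatorname{dist}(z,B)\le L\operatorname{dist}(z,K\bar z)\quad\text{for all }z\in A.\tag{6}$$

*Then there is a constant $c$, depending only on $K$, $\bar z$ and $L$, such that for $0\le\rho\le1$ and $t>0$,*

$$\omega_\rho(KA,\bar z;t)\le L^{1+\rho}\max_{b\in B}\omega_\rho(A,b;Lt)+c\,t^{1-\rho}.$$

**Proof.** We first find $c_0$ such that for all $b,y\in K\bar z$ some $\xi\in\mathfrak k$ satisfies

$$\|\xi\|\le c_0\|y-b\|,\qquad\|y-b-\xi b\|\le c_0\|y-b\|^2.\tag{7}$$

Here $\|\xi\|$ is the operator norm. After conjugation by an element of $K$ we may take $b=\bar z$. The orbit is a compact embedded submanifold, and $\xi\mapsto e^\xi\bar z$, as a map into the orbit, is a submersion at $0$. So every $y$ in the orbit near $\bar z$ equals $e^\xi\bar z$ with $\|\xi\|=O(\|y-\bar z\|)$, which gives (7). For the remaining $y$, take $\xi=0$ and enlarge $c_0$.

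Now take $z,y,w$ as in (4) and put $s=\|z-y\|$. By (6) there is $b\in B$ with $\|z-b\|\le Ls$, and then $\|y-b\|\le(L+1)s$. With $\xi$ from (7), the orthogonality in (5) gives

$$\langle w,z-y\rangle=\langle w,z-b\rangle-\langle w,y-b-\xi b\rangle+\langle w,\xi(z-b)\rangle .$$

Since $w\in\hat N_A(z)$, the first term is at most $\omega_\rho(A,b;Lt)(Ls)^{1+\rho}$ in absolute value. The other two together are at most $c_0(L+1)(2L+1)s^2$. Divide by $s^{1+\rho}$. □

Suppose next that $\Sigma\subset\mathbb E$ is a subspace, that $\Gamma\subset K$ is a finite subgroup leaving $\Sigma$ invariant, and that

$$\operatorname{dist}(x,Ky)=\operatorname{dist}(x,\Gamma y)\quad\text{for all }x,y\in\Sigma.\tag{8}$$

**Theorem 2.2.** *Assume (8). Let $S\subset\Sigma$ be any $\Gamma$-invariant set and let $\bar z\in S$. Then*

$$\Sigma\cap\hat N_S(z)\subset\hat N_{KS}(z)\quad\text{for all }z\in S.\tag{9}$$

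*Moreover, there is $c$, depending only on $K$ and $\bar z$, such that for $0\le\rho\le1$ and $t>0$,*

$$\omega_\rho(S,\bar z;t)\le\omega_\rho(KS,\bar z;t)\le\omega_\rho(S,\bar z;t)+c\,t^{1-\rho}.$$

*In particular, $KS$ is semismooth\* (of order $\rho\in(0,1]$) at $\bar z$ if and only if $S$ is.*

**Proof.** The upper bound is Proposition 2.1 with $B=\Gamma\bar z$ and $L=1$. The lower bound follows from (9), in fact for all $\rho\ge0$. To prove (9) we lift normals through distances, in the spirit of [7] and [2]. For any set $A$ and $z\in A$,

$$w\in\hat N_A(z)\iff\lim_{\tau\downarrow0}\tau^{-1}\operatorname{dist}(z+\tau w,A)=\|w\|.\tag{10}$$

Indeed, the distance is at most $\tau\|w\|$, so only points $z'\in A$ with $\|z'-z\|\le2\tau\|w\|$ matter. If $w\in\hat N_A(z)$, these points satisfy

$$\|z+\tau w-z'\|^2\ge\tau^2\|w\|^2-2\tau\langle w,z'-z\rangle\ge\tau^2\|w\|^2-o(\tau^2).$$

If $w\notin\hat N_A(z)$, there are $\varepsilon>0$ and $z_n\to z$ in $A\setminus\{z\}$ with $\langle w,z_n-z\rangle\ge\varepsilon\|z_n-z\|$. For $\tau_n=\|z_n-z\|/\varepsilon$ we get $\|z+\tau_nw-z_n\|^2\le\tau_n^2(\|w\|^2-\varepsilon^2)$. This proves (10).

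By (8), the distances to $S$ and to $KS$ agree on $\Sigma$. Hence (10) implies (9). □

Condition (8) is checked by the argument of Hoffman and Wielandt [9]. Let $P_\Sigma$ be the orthogonal projection onto $\Sigma$. If each $P_\Sigma k|_\Sigma$, $k\in K$, is a convex combination of the maps $\gamma|_\Sigma$, $\gamma\in\Gamma$, then $\langle x,ky\rangle\le\max_\gamma\langle x,\gamma y\rangle$ for $x,y\in\Sigma$, and (8) follows. This gives the following cases.

**(a)** $\mathbb E$ consists of $d$-tuples of real symmetric (or Hermitian) matrices, and $K$ acts by simultaneous orthogonal (or unitary) conjugation. The subspace $\Sigma$ consists of the diagonal tuples, and $\Gamma$ permutes diagonal entries. Here $P_\Sigma k$ acts on each diagonal by the same doubly stochastic matrix $(|U_{ij}|^2)$, and Birkhoff's theorem applies.

**(b)** $\mathbb E$ consists of $d$-tuples of real (or complex) $m\times n$ matrices, $m\le n$, and $K$ acts on all components by $X\mapsto UXQ^*$ with $U,Q$ orthogonal (or unitary). The subspace $\Sigma$ consists of the real diagonal tuples, and $\Gamma$ acts by signed permutations. Now $P_\Sigma k$ acts by $M=(\operatorname{Re}U_{ij}\overline{Q_{ij}})_{i,j\le m}$, whose absolute row and column sums are at most one. So $M$ is the entrywise product of a doubly stochastic matrix and a matrix with entries in $[-1,1]$. By Birkhoff's theorem it is a convex combination of signed permutation matrices.

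**(c)** Condition (8) passes to direct products, including factors on which the group is trivial.

For $d=2$, the graph of a spectral operator in the sense of [6] is $KS$, where $S$ is the graph of its generating mapping. Theorem 2.2 allows that mapping to be any multifunction with $\Gamma$-invariant graph.

## 3. Semismoothness of eigenvalue sets

We now make the constant explicit in the real case of (a). Regard a $d$-tuple of symmetric matrices as a symmetric $p\times p$ array with entries in $\mathbb R^d$. For a permutation invariant set $S\subset(\mathbb R^d)^p$ put

$$\mathcal L(S):=\{U\operatorname{Diag}(z)U^\top:\ z\in S,\ U\text{ orthogonal}\}.$$

Fix $\bar Z\in\mathcal L(S)$ with joint eigenvalues $\bar z=(\bar z_1,\dots,\bar z_p)\in S$, and let

$$\delta:=\min\{\|\bar z_i-\bar z_k\|:\ \bar z_i\ne\bar z_k\},\qquad\theta(t):=\frac{\delta}{(\delta-t)^2}\quad(0<t<\delta).$$

If all $\bar z_i$ are equal, we set $\delta=\infty$ and $\theta=0$.

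Suppose that $0<t<\delta<\infty$ and write $\theta=\theta(t)$. According to (4), we have to estimate $\langle W,H\rangle$, where

$$z\in S,\quad W\in\hat N_{\mathcal L(S)}(\operatorname{Diag}(z)),\quad\|W\|\le1,\quad H=\operatorname{Diag}(z)-Y,\quad\|H\|<t,\tag{11}$$

and $Y$ lies in the orbit of $\bar Z$. Applying (5) to commutators with $e_ie_j^\top-e_je_i^\top$, where $e_i$ are the coordinate vectors, we obtain

$$w:=(W_{11},\dots,W_{pp})\in\hat N_S(z),\qquad\langle W_{ij},z_i-z_j\rangle=0.\tag{12}$$

By (8), some rearrangement $a$ of $\bar z$ satisfies $\|z-a\|\le\|H\|$. Write $Y=U\operatorname{Diag}(a)U^\top$ and put

$$h_i:=\Big(\sum_kU_{ik}^2\|z_i-a_k\|^2\Big)^{1/2}.$$

Since $(HU)_{ik}=U_{ik}(z_i-a_k)$, we have $\sum_ih_i^2=\|H\|^2$ and

$$H_{ij}=\sum_kU_{ik}U_{jk}(z_i-a_k).\tag{13}$$

The Cauchy–Schwarz inequality gives

$$\sum_{i,j}\|W_{ij}\|\,h_ih_j\le\|H\|^2.\tag{14}$$

If $a_k\ne a_i$, then $\|z_i-a_k\|\ge\|a_i-a_k\|-t\ge(1-t/\delta)\|a_i-a_k\|$. Therefore

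$$\theta\|z_i-a_k\|\ge1\ \text{ if }a_k\ne a_i,\qquad\|a_i-a_k\|\le\theta\|z_i-a_k\|^2\ \text{ for all }i,k.\tag{15}$$

The next lemma shows that the off-diagonal entries contribute only a second order term, whatever the set $S$. This is why no Lipschitz condition is needed.

**Lemma 3.1.** *In this setting, $|\langle W_{ij},H_{ij}\rangle|\le\theta\|W_{ij}\|h_ih_j$ for $i\ne j$.*

**Proof.** Suppose first that $a_i=a_j$. Since $\sum_kU_{ik}U_{jk}=0$, we may replace $z_i$ by $a_i$ in (13). The second part of (15), used for both $i$ and $j$, gives

$$\|a_i-a_k\|\le\theta\|z_i-a_k\|\,\|z_j-a_k\|.$$

Suppose next that $a_i\ne a_j$. By (12), $\langle W_{ij},z_i-a_k\rangle=\langle W_{ij},z_j-a_k\rangle$. Each $a_k$ differs from $a_i$ or from $a_j$, so by (15) the larger of $\|z_i-a_k\|$ and $\|z_j-a_k\|$ is at least $1/\theta$. Thus

$$|\langle W_{ij},z_i-a_k\rangle|\le\|W_{ij}\|\min\{\|z_i-a_k\|,\|z_j-a_k\|\}\le\theta\|W_{ij}\|\,\|z_i-a_k\|\,\|z_j-a_k\|.$$

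In both cases

$$|\langle W_{ij},H_{ij}\rangle|\le\theta\|W_{ij}\|\sum_k|U_{ik}|\,\|z_i-a_k\|\,|U_{jk}|\,\|z_j-a_k\|\le\theta\|W_{ij}\|h_ih_j.\qquad\square$$

**Theorem 3.2.** *Let $S\subset(\mathbb R^d)^p$ be any permutation invariant set. For $0\le\rho\le1$ and $0<t<\delta$,*

$$\omega_\rho(S,\bar z;t)\le\omega_\rho(\mathcal L(S),\bar Z;t)\le\omega_\rho(S,\bar z;t)+\theta(t)\,t^{1-\rho}.$$

*If $\delta=\infty$, the two moduli are equal for all $\rho\ge0$.*

**Proof.** The lower bound follows from (9). If $\delta=\infty$, the orbit is the single point $\operatorname{Diag}(\bar z)$. Then $\langle W,H\rangle=\langle w,z-\bar z\rangle$ and $\|H\|=\|z-\bar z\|$, which gives equality. If $\delta<\infty$, then by (13) and (15),

$$\|H_{ii}-(z_i-a_i)\|=\Big\|\sum_kU_{ik}^2(a_i-a_k)\Big\|\le\theta h_i^2 .$$

Together with Lemma 3.1 and (14), this yields $|\langle W,H\rangle-\langle w,z-a\rangle|\le\theta\|H\|^2$. Finally, permutation invariance and $\|z-a\|\le\|H\|<t$ give $|\langle w,z-a\rangle|\le\omega_\rho(S,\bar z;t)\|H\|^{1+\rho}$. □

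The method also applies to the eigenvalues of nonsymmetric matrices, which are not locally Lipschitz. For a permutation invariant $S\subset\mathbb C^p$, let $\mathcal E(S)$ be the set of matrices in $\mathbb C^{p\times p}$ whose vector of eigenvalues, repeated by algebraic multiplicity, belongs to $S$. We use the following standard fact. If $g$ is holomorphic near the spectrum of $X_0$, then $X\mapsto\operatorname{tr}g(X)$ is holomorphic near $X_0$, and its derivative at $X_0$ is $H\mapsto\operatorname{tr}(g'(X_0)H)$.

**Theorem 3.3.** *Let $\bar X\in\mathbb C^{p\times p}$ have the vector of eigenvalues $\bar z$.*

(i) *Suppose that $\bar X$ is diagonalizable and $S\ni\bar z$ is permutation invariant. Then $\mathcal E(S)$ is semismooth\* (of order $\rho\in(0,1]$) at $\bar X$ if and only if $S$ has that property at $\bar z$.*

(ii) *If $\bar X$ is not diagonalizable, there is a closed permutation invariant set $S$, strongly semismooth\* at $\bar z$, such that $\mathcal E(S)$ is not semismooth\* at $\bar X$.*

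**Proof.** (i) Similarities are invertible linear maps preserving $\mathcal E(S)$, so we may assume $\bar X=\operatorname{Diag}(\bar z)$. Let $K$ be the group of unitary similarities, $A$ the set of upper triangular matrices with diagonal in $S$, and $B$ the set of diagonal matrices in $K\bar X$. By Schur's theorem, $\mathcal E(S)=KA$. A regular normal to $A$ has zero strictly upper triangular part, and its diagonal is a regular normal to $S$. Hence $\omega_\rho(A,b;t)\le\omega_\rho(S,\bar z;t)$ for $b\in B$.

We verify (6) by an argument of J.-G. Sun [16]. Let $T$ be upper triangular, $Y\in K\bar X$ and $s=\|T-Y\|$. Since $Y$ is normal, its $i$th row and $i$th column have equal norms, and so $\sum_{i,j}(j-i)|Y_{ij}|^2=0$. It follows that

$$\sum_{i<j}|Y_{ij}|^2\le(p-1)\sum_{i>j}|Y_{ij}|^2\le(p-1)s^2.$$

Thus $Y$ is within $\sqrt p\,s$ of its diagonal part. By the Hoffman–Wielandt theorem for normal matrices [9], that diagonal part is within $\sqrt p\,s$ of $B$. So (6) holds with $L=1+2\sqrt p$, and Proposition 2.1 proves the "if" part. The same estimate shows that, for any $z\in\mathbb C^p$, the eigenvalues of any matrix $X$ can be arranged in a vector $z'$ with

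$$\|z'-z\|\le L\|X-\operatorname{Diag}(z)\|.\tag{16}$$

For the converse, take $z\in S$ so near $\bar z$ that $z_i=z_j$ implies $\bar z_i=\bar z_j$, and let $w\in\hat N_S(z)$. Let $v$ be the average of $w$ over the permutations fixing $z$. These permutations also fix $\bar z$, and they preserve the convex cone $\hat N_S(z)$. Hence

$$v\in\hat N_S(z),\qquad\|v\|\le\|w\|,\qquad\langle v,z-\bar z\rangle=\langle w,z-\bar z\rangle.$$

Since $v_i=v_j$ whenever $z_i=z_j$, we can define $g(\zeta)=\overline{v_i}\,\zeta$ near $z_i$. Expanding $\operatorname{Re}\operatorname{tr}g(X)$ at $\operatorname{Diag}(z)$, with $z'$ as in (16), gives

$$\langle\operatorname{Diag}(v),X-\operatorname{Diag}(z)\rangle=\langle v,z'-z\rangle+O(\|X-\operatorname{Diag}(z)\|^2).$$

Together with (16), this shows that $\operatorname{Diag}(v)$ is a regular normal to $\mathcal E(S)$ at $\operatorname{Diag}(z)$. Therefore $\omega_\rho(S,\bar z;t)\le\omega_\rho(\mathcal E(S),\bar X;t)$ for small $t$.

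(ii) Choose an eigenvalue $\mu$, with spectral projector $P$, such that $N=(\bar X-\mu I)P\ne0$. For $k=1,2$ let $g_k(\zeta)=(\zeta-\mu)^k$ near $\mu$, and let $g_k=0$ near the other eigenvalues. Consider the closed set

$$\Omega=\{(u,v)\in\mathbb R^2:\ u=0\ \text{ or }\ v/u^2\in\{1,2,\dots\}\}.$$

For a small $\eta>0$, let $S$ consist of those $z$ at distance at most $\eta$ from a rearrangement of $\bar z$ for which $\big(\operatorname{Re}\sum_ig_1(z_i),\operatorname{Re}\sum_ig_2(z_i)\big)\in\Omega$. The set $\Omega$ is invariant under $(u,v)\mapsto(\tau u,\tau^2v)$, $\tau>0$. So $S$ coincides near $\bar z$ with a cone with vertex $\bar z$, and is strongly semismooth\* there.

Near $\bar X$ we have $\mathcal E(S)=G^{-1}(\Omega)$, where $G=(G_1,G_2)$ and $G_k(X)=\operatorname{Re}\operatorname{tr}g_k(X)$. Here $G(\bar X)=0$ and

$$DG(\bar X)H=(\operatorname{Re}\operatorname{tr}PH,\ 2\operatorname{Re}\operatorname{tr}NH).$$

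This map is onto, because a nonzero projector and a nonzero nilpotent matrix are linearly independent. Hence for large $n$ there are matrices $X_n$ with $G(X_n)=(1/n,1/n)$ and $\|X_n-\bar X\|=O(1/n)$.

The smooth function $G_2-nG_1^2$ vanishes on $\mathcal E(S)$ near $X_n$. Its gradient $W_n=\nabla G_2(X_n)-2\nabla G_1(X_n)$ is therefore a regular normal at $X_n$. The $W_n$ are bounded, and

$$\langle W_n,X_n-\bar X\rangle=G_2(X_n)-2G_1(X_n)+O(n^{-2})=-1/n+O(n^{-2}).$$

Thus $\kappa_0(\mathcal E(S),\bar X)>0$. □

## 4. Properties of matrix multifunctions

We return to (1). With $C=\operatorname{gph}f\subset\mathbb R^2$ we have $\operatorname{gph}F=\mathcal L(C^p)$. Fix $\bar Z\in\operatorname{gph}F$, keep the notation $\bar z$, $\delta$, $\theta$ of Section 3, and put

$$\omega^F_\rho(t):=\omega_\rho(\operatorname{gph}F,\bar Z;t),\qquad\omega^f_\rho(t):=\max_{1\le i\le p}\omega_\rho(C,\bar z_i;t).$$

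Their limits as $t\downarrow0$ are the constants $\kappa^F_\rho$ and $\kappa^f_\rho$.

**Theorem 4.1.** *Let $f:\mathbb R\rightrightarrows\mathbb R$ be any multifunction and let $\bar Z\in\operatorname{gph}F$. Then for $0<t<\delta$,*

$$\omega^f_\rho(t)\le\omega^F_\rho(t)\le\omega^f_\rho(t)+\theta(t)\,t^{1-\rho}\qquad(0\le\rho<1),\tag{17}$$

$$\omega^f_1(t)\le\omega^F_1(t)\le\max\{\omega^f_1(t),\theta(t)\},\tag{18}$$

*and consequently (3) holds. In particular, $F$ is semismooth\* (of order $\rho\in(0,1]$) at $\bar Z$ if and only if $f$ has that property at each of $\bar z_1,\dots,\bar z_p$.*

**Proof.** We have $\hat N_{C^p}(z)=\prod_i\hat N_C(z_i)$. For $w$ in this cone, $0<\|z-\bar z\|<t$ and any $\rho\ge0$,

$$|\langle w,z-\bar z\rangle|\le\omega^f_\rho(t)\sum_i\|w_i\|\,\|z_i-\bar z_i\|^{1+\rho}\le\omega_\rho^f(t)\,\|w\|\,\|z-\bar z\|^{1+\rho},$$

provided $\omega^f_\rho(t)$ is finite. So $\omega_\rho(C^p,\bar z;t)\le\omega^f_\rho(t)$, and varying one component at a time shows that equality holds. Theorem 3.2 now gives (17), the lower bound in (18), and all of (18) if $\delta=\infty$.

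Let $\delta<\infty$ and suppose that $m:=\max\{\omega_1^f(t),\theta(t)\}$ is finite. In the setting (11) we claim that

$$|\langle W_{ii},z_i-a_k\rangle|\le m\|W_{ii}\|\,\|z_i-a_k\|^2\quad\text{for all }i,k.$$

If $a_k=a_i$, this follows from $W_{ii}\in\hat N_C(z_i)$, $\|z_i-a_i\|<t$ and the definition of $\omega^f_1(t)$. If $a_k\ne a_i$, it follows from the first part of (15).

By (13) we obtain $|\langle W_{ii},H_{ii}\rangle|\le m\|W_{ii}\|h_i^2$. Lemma 3.1 and (14) then give

$$|\langle W,H\rangle|\le m\sum_{i,j}\|W_{ij}\|h_ih_j\le m\|H\|^2 .$$

This proves (18). Letting $t\downarrow0$ gives (3). □

The proof does not use $d=2$. It applies equally to a multifunction $f:\mathbb R^k\rightrightarrows\mathbb R^l$ evaluated at $k$-tuples of commuting symmetric matrices. The restriction $\rho\le1$, however, cannot be dropped.

**Proposition 4.2.** *Let $\bar z_i\ne\bar z_k$ and let $v$ be a unit limiting normal to $C$ at $\bar z_i$. Then*

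$$\kappa_1^F\ge\frac{|\langle v,\bar z_i-\bar z_k\rangle|}{2\|\bar z_i-\bar z_k\|^2}.$$

*If the right hand side is positive, then $F$ is not semismooth\* at $\bar Z$ of any order $\rho>1$.*

**Proof.** Let $W$ have the entry $v$ in position $(i,i)$ and zeros elsewhere. By (9) and a passage to the limit, $W$ is a limiting normal to $\operatorname{gph}F$ at $\operatorname{Diag}(\bar z)$. Let $R$ be the rotation by a small angle $\phi\ne0$ in the $(i,k)$ coordinate plane, and let $H=\operatorname{Diag}(\bar z)-R\operatorname{Diag}(\bar z)R^\top$. Then

$$\langle W,H\rangle=\sin^2\!\phi\,\langle v,\bar z_i-\bar z_k\rangle,\qquad\|H\|^2=2\sin^2\!\phi\,\|\bar z_i-\bar z_k\|^2.$$

The bound follows from (4), which also holds with limiting normals. The last assertion follows from $\omega_1^F(t)\le t^{\rho-1}\omega^F_\rho(t)$. □

For Lipschitz functions we recover [14, Theorem 4.4], together with its converse.

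**Corollary 4.3.** *Let $f:\mathbb R\to\mathbb R$ be locally Lipschitz, and directionally differentiable near the eigenvalues of $\bar X$. Then $F$ is (strongly) semismooth at $\bar X$, in the sense of (2), if and only if $f$ is (strongly) semismooth at each eigenvalue of $\bar X$.*

**Proof.** Under these assumptions $F$ is Lipschitz and directionally differentiable near $\bar X$ [4, 14]. By Theorem 4.1 it suffices to show that a mapping $g$ with these two properties near $\bar x$ is (strongly) semismooth at $\bar x$ exactly when it is (strongly) semismooth\* there. We follow [8, Proposition 3.7].

Distances from $(\bar x,g(\bar x))$ to nearby points $(x,g(x))$ are comparable to $\|x-\bar x\|$. For a linear map $V$ put $r(x,V)=g(x)-g(\bar x)-V(x-\bar x)$, so that

$$\big\langle(-V^\top v,v),\,(x-\bar x,\ g(x)-g(\bar x))\big\rangle=\langle v,r(x,V)\rangle .$$

At a point $x$ of differentiability, $(-Dg(x)^\top v,v)$ is a regular normal to the graph for every $v$. Hence either property implies that $r(x,Dg(x))$ is $o(\|x-\bar x\|)$, respectively $O(\|x-\bar x\|^2)$, along such points. By taking limits and convex combinations, this estimate extends to all $V$ in Clarke's generalized Jacobian $\partial g(x)$.

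The extended estimate implies both properties. Indeed, $g'(x,h)\in\partial g(x)h$ [12], and every regular normal to the graph has the form $(-V^\top v,v)$ with $V\in\partial g(x)$ [13, Theorem 9.62]. □

**Example 4.4.** We show that the term $1/\delta$ in (3) is optimal. Let $p=2$ and $0\le c<1$. Let $C$ be the union of the arcs

$$z_1(s)=(cs^2,\,s),\qquad z_2(s)=(1-cs^2,\,-s),\qquad|s|\le\tfrac12,$$

and let $\bar Z=\operatorname{Diag}(z_1(0),z_2(0))$. Then $\delta=1$ and $\kappa_1^f=c$.

For small $s$, near $Z=\operatorname{Diag}(z_1(s),z_2(s))$ the graph of $F$ is a smooth manifold, parametrized by the two arc parameters and a rotation angle. Its normal space at $Z$ consists of those $W$ for which $W_{11}$ and $W_{22}$ are multiples of $(1,-2cs)$ and $W_{12}$ is a multiple of $(2s,1-2cs^2)$.

Let $R$ be the rotation by the angle $s$ and let $H=Z-R\bar ZR^\top$. Then

$$H_{11}=-H_{22}=(cs^2-\sin^2s,\ s),\qquad H_{12}=\pm(\sin s\cos s,\ 0).$$

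So $\|H\|^2=4s^2+o(s^2)$, and the normal component of $H$ has norm $\sqrt{2(1+c)^2+8}\,s^2+o(s^2)$. By (4),

$$\kappa_1^F\ge\tfrac14\sqrt{2(1+c)^2+8}>c=\max\{\kappa_1^f,\,c/\delta\}.$$

The strict inequality holds because $2(1+c)^2+8-16c^2=(1-c)(10+14c)$. Rotating the plane $\mathbb R^2$ by $\pi/4$ changes none of the constants and makes the arcs, near $s=0$, parts of the graph of a smooth function. Thus the bound is sharp even for smooth single valued $f$. □

**Example 4.5.** Let $f(x)=|x|^\alpha$ with $0<\alpha<1$, and let $\bar X$ be singular. Then $F$ is neither Lipschitz near $\bar X$ nor directionally differentiable at $\bar X$.

Put $\beta=1/\alpha$. Away from the origin, $C$ is a smooth curve. At $z=(\pm y^\beta,y)$, $y>0$, a unit normal $w$ satisfies $|\langle w,z\rangle|\sim(\beta-1)y^\beta$ as $y\downarrow0$, while $\|z\|\sim y$. Hence $\kappa_{\beta-1}(C,0)=\beta-1$.

By Theorem 4.1, the mapping $X\mapsto|X|^\alpha$ is strongly semismooth\* at $\bar X$ exactly when $\alpha\le1/2$. For $1/2<\alpha<1$ its largest order at $\bar X$ is $\rho=1/\alpha-1$, and $\kappa^F_\rho=\rho$ for every matrix size. □

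**Example 4.6.** A finite union of convex polyhedra is locally a cone at each of its points. If $\operatorname{gph}f$ is such a union, as for set valued hard thresholding, then $\kappa_1^F\le1/\delta$ at every point of $\operatorname{gph}F$.

The graph $S$ of the projection onto vectors with at most $r$ nonzero entries is also such a union. In case (b) of Section 2, $KS$ is the graph of the projection onto matrices of rank at most $r$ (see [2]). By Theorem 2.2 this projection is strongly semismooth\* at every point of its graph, including those where the $r$th and $(r+1)$st singular values coincide.

Finally, let $\varphi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and permutation invariant, and let $\lambda(X)$ be the vector of eigenvalues of $X\in\mathbb S^{p\times p}$. Lewis's formula [11] for limiting subdifferentials states that $\operatorname{gph}\partial(\varphi\circ\lambda)=\mathcal L(\operatorname{gph}\partial\varphi)$. By Theorem 3.2, $\partial(\varphi\circ\lambda)$ is semismooth\* (of order $\rho\in(0,1]$) at a point of its graph if and only if $\partial\varphi$ is so at the corresponding vector of joint eigenvalues. Neither convexity nor prox-regularity of $\varphi$ is required. □
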